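# Learning from Noisy Labels with the Game-Theoretic $p$-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised learning with the game-theoretic $p$-Laplacian fits every observed label, including the wrong ones. We determine what it learns from $m$ noisy labels on a random geometric graph of radius $\varepsilon$ in dimension $d>p>2$. For $1\ll m\ll\varepsilon^{-d}$, the answer depends on $\kappa=\lim m\varepsilon^{d-p}$. The limit is a constant if $\kappa=0$, the minimizer of a regularized $L^p$ risk if $0<\kappa<\infty$, and the conditional $L^p$ mean of the response if $\kappa=\infty$. In the last regime, the method is Bayes consistent for binary classification but can be biased for regression. Adding labels until $m\asymp\varepsilon^{-d}$ destroys this consistency.

## I. Introduction

When labels are expensive, a common remedy is to propagate a few of them over a graph built from unlabeled data [1]. Harmonic propagation degenerates if labels are too scarce [2], which has led to the use of $p$-Laplacians [3]. The game-theoretic version [4] replaces the random walk by a tug-of-war game with noise [5], [6]. It treats the labels as hard constraints, so it is unclear whether it can average out labeling errors.

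The theory of this method has concentrated on exact labels. In [4], a continuum limit was proved for $p>d$ and finitely many labels. In [7], the labeling rate needed for $p=2$ was identified, and extensions to noisy labels and to the game-theoretic operator were left open (Remarks 2.6 and 2.7). The continuum limit at low labeling rates for $p\le d$ was raised in [8, Remark 2.22]. The closest consistency results [9] assume noise-free labels.

Existing guarantees under label noise are mainly of two kinds. *(1) Soft constraints:* An explicit loss term makes graph Laplacian regression consistent [10], [11], but the estimator no longer interpolates. *(2) Singular kernels:* Certain weighted averages interpolate and remain consistent [12], [13], but their analysis uses linearity in the responses. The game-theoretic estimator is nonlinear, and no energy formulation of it is available. Thus, neither approach applies.

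In this letter, we treat each label as a small hole that emits a flux, and we compute how these fluxes balance. Small holes are known to produce an extra term in variational problems [14], [15] and in uniformly elliptic obstacle problems [16]. We use perturbed test functions [17], half-relaxed limits [18], and the superposition principle of [19], [20]. The main difficulties are that the graph equation does not conserve flux and that its limit degenerates at zero gradient.

We contribute (1) the flux law of a single label (Lemma 3), (2) the exact limit under arbitrary bounded noise below, at, and above the critical number of labels (Theorem 1), and (3) a proof that Bayes consistency is gained, lost, and regained as labels are added (Proposition 1).

Section II gives the model and the known results that we use. Section III proves the limit theorem, Section IV applies it to regression and classification, and Section V concludes.

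## II. Modeling Framework

### A. Problem Formulation

Fix $d\ge3$ and $2<p<d$. Let $(X_i,Y_i)$, $i\le n$, be i.i.d. in $\mathbb T^d\times[0,1]$, where $\mathbb T^d$ is the flat torus. The vertex set is $\mathcal X=\{X_i\}$, and $\mathcal N(x)$ is the set of vertices within distance $\varepsilon=\varepsilon_n$ of $x$. Each vertex $z$ reveals its response $Y_z$ independently with probability $\beta=\beta_n$. We call these vertices *labels*, denote their set by $\Gamma$, and put $m=n\beta$.

With $\theta=(p-2)/(p+d)$, define
$$Tv(x)=\frac\theta2\Big(\max_{\mathcal N(x)}v+\min_{\mathcal N(x)}v\Big)+\frac{1-\theta}{|\mathcal N(x)|}\sum_{x'\in\mathcal N(x)}v(x').$$
The estimator $u_n$ solves
$$u_n=Tu_n\ \text{ on }\mathcal X\setminus\Gamma,\qquad u_n(z)=Y_z\ \text{ for }z\in\Gamma.\tag{1}$$

**Problem 1.** Find the limit of $u_n$, and decide when it recovers the regression function or the Bayes classifier.

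**Assumption 1.** The density $\rho$ of $X$ is positive and $C^2$. The law of $Y$ given $X=x$ is weakly continuous in $x$.

The noise may be large, asymmetric, and dependent on $x$.

**Assumption 2.** We have $\varepsilon\to0$ and $n\varepsilon^{(3d+1)/2}/\log n\to\infty$.

This ensures pointwise consistency of $T$. The corresponding exponent in [4] is $\max\{d+4,3d/2\}$.

**Assumption 3.** We have $m\to\infty$, $m\varepsilon^d\to0$, and $\kappa_n:=m\varepsilon^{d-p}\to\kappa\in[0,\infty]$.

Thus, a typical vertex has no labeled neighbor, and $\beta\to0$. Denser labels are considered in Section IV.

### B. Preliminary Results

The operator $T$ is monotone, and $T(\alpha v+\mu)=\alpha Tv+\mu$ for all real $\alpha,\mu$. On a connected graph with $\Gamma\neq\emptyset$, the comparison principle holds, and (1) has a unique solution, with values in $[0,1]$ [4, Theorems 3 and 4]. The boundary of a vertex set consists of its outside neighbors.

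We write
$$a=\frac{d-p}{p-1},\qquad \psi(t)=|t|^{p-2}t,\qquad b=2\nabla\log\rho,\qquad L_\nu\varphi=\Delta\varphi+(p-2)\,\nu^\top D^2\varphi\,\nu .$$
The $p$-Laplacian is $\Delta_p\varphi=|\nabla\varphi|^{p-2}L_e\varphi$, where $e=\nabla\varphi/|\nabla\varphi|$, and it is zero where $\nabla\varphi=0$.

The *upper limit* of functions $v_n$ on vertex sets is $\bar v(x)=\sup\{\limsup v_n(x_n):x_n\to x\}$. A smooth $\varphi$ *touches* $U$ at $x$ if $U-\varphi$ has a finite local maximum there. An upper semicontinuous $U<\infty$ is a *$p$-subsolution* if $\Delta_p\varphi(x)\ge0$ whenever $\varphi$ touches it at $x$ with $\nabla\varphi(x)\ne0$. We use four known facts.

- **(F1)** Let $U$ be a $p$-subsolution near the closure of a bounded open set $D$, and let $V\in C(\bar D)$ satisfy $\Delta_pV\le0$ weakly. If $U\le V$ on $\partial D$, then $U\le V$ in $D$ [21], [22, Theorem 7.6].
- **(F2)** Given a smooth bounded domain containing $0$, affine boundary data, and $c\in\mathbb R$, there is a solution of $-\Delta_pV=|\mathbb S^{d-1}|\psi(ac)\,\delta_0$ that lies in $W^{1,p}$ away from $0$ and satisfies $|x|^aV(x)\to c$ as $x\to0$ [23].
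- **(F3)** The $p$-capacitary potential in $B_6$ of a compact set $E\subset B_3$ is at least $c\operatorname{cap}_p(E,B_6)^{1/(p-1)}$ on $B_3$ [22, Lemma 6.21].
- **(F4)** Nonnegative $p$-harmonic functions satisfy Harnack's inequality [22]. Weak solutions of $-\operatorname{div}(\rho^2|\nabla v|^{p-2}\nabla v)=f\in L^\infty$ are locally bounded and satisfy interior $C^{1,\alpha}$ estimates [24].

Bernstein's inequality and union bounds give the following, uniformly in $x\in\mathcal X$, with probability tending to one.

- **(G1)** Over $x'\in\mathcal N(x)$, the vector $x'-x$ has mean $\frac{\varepsilon^2b(x)}{2(d+2)}+o(\varepsilon^2)$ and second moment $\frac{\varepsilon^2I}{d+2}+O(\varepsilon^3)$.
- **(G2)** For each $|\xi|\le1$, some $x'\in\mathcal N(x)$ has $|x'-x-\varepsilon\xi|\le\varepsilon^{3/2}$ and, if $|\xi|=1$, also $\xi\cdot(x'-x)\ge\varepsilon-o(\varepsilon^2)$.
- **(G3)** For fixed $\eta>0$, each cube of side $\eta\varepsilon$ contains $1+o(1)$ times its expected number of vertices.

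Here (G1) uses $n\varepsilon^{d+2}\gg\log n$. Property (G2) uses that a cap of depth $\eta\varepsilon^2$ in an $\varepsilon$-ball has volume at least $c_\eta\varepsilon^{(3d+1)/2}$. We work on this event, with deterministic $o(1)$ rates. On it, the graph is connected.

**Lemma 1.** *Let $\varphi\in C^3(\bar B(x,\varepsilon))$, $q=\nabla\varphi(x)$, and $\Xi=D^2\varphi(x)$. There is $\nu$ with $|\nu|\le1$ and $\big||q|\nu-q\big|\le2\varepsilon|\Xi|$ such that*
$$\frac{2(p+d)}{\varepsilon^2}(T\varphi-\varphi)(x)\le L_\nu\varphi(x)+b(x)\cdot q+o(1)|q|+C\sqrt\varepsilon\,|\Xi|+C\varepsilon\sup_{B(x,\varepsilon)}|D^3\varphi| .$$

*Proof.* Let $\nu$ maximize $q\cdot\nu+\frac\varepsilon2\nu^\top\Xi\nu$ over the unit ball. Then $q+\varepsilon\Xi\nu=\alpha\nu$, where $\alpha\ge0$, and $\alpha=0$ if $|\nu|<1$. Hence $|\alpha-|q||\le\varepsilon|\Xi|$, which gives the bound on $\nu$.

Replace $\varphi$ by its quadratic Taylor polynomial. Bound its maximum over $\mathcal N(x)$ by its value at $x+\varepsilon\nu$, and its minimum by its value at the vertex $x'$ given by (G2) for $\xi=-\nu$. The linear terms sum to
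$$q\cdot(x'-x+\varepsilon\nu)\le\alpha\,o(\varepsilon^2)+\varepsilon^{5/2}|\Xi|.$$
The quadratic terms sum to $\varepsilon^2\nu^\top\Xi\nu+O(\varepsilon^{5/2}|\Xi|)$. Property (G1) handles the average. ∎

## III. Homogenization Approach

We first define the limit. Consider the following Markov chain on $\mathbb R^d$. With probability $\theta/2$, it moves one unit toward the origin, stopping there if it is closer than one. With probability $\theta/2$, it moves one unit radially outward. Otherwise, it takes a uniform step in the unit ball. Let $F(t)$ be its probability of hitting the origin from distance $t$, and set
$$c_*=\lim_{t\to\infty}t^aF(t),\qquad \gamma=|\mathbb S^{d-1}|\,(ac_*)^{p-1}.$$
Lemma 3 shows that $c_*$ exists and lies in $(0,\infty)$. Define
$$\begin{aligned}
u^0&=\operatorname*{argmin}_{\lambda\in\mathbb R}\ \mathbb E\big[\rho(X)^2|Y-\lambda|^p\big],\\
u^\kappa&=\operatorname*{argmin}_{v\in W^{1,p}(\mathbb T^d)}\ \int\rho^2|\nabla v|^p+\gamma\kappa\,\mathbb E\big[\rho(X)^2|Y-v(X)|^p\big]\qquad(0<\kappa<\infty),\\
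u^\infty(x)&=\operatorname*{argmin}_{\lambda\in\mathbb R}\ \mathbb E\big[|Y-\lambda|^p\mid X=x\big].
\end{aligned}\tag{2}$$
The minimizers are unique by strict convexity. The function
$$H(x,\lambda)=\rho(x)\,\mathbb E[\psi(Y-\lambda)\mid X=x]$$
is continuous and strictly decreasing in $\lambda$. Its zero is $u^\infty(x)$, which is therefore continuous.

### A. Estimates near the labels

For $q\ne0$ and $e=q/|q|$, put
$$|x|_e^2=|x|^2-\frac{p-2}{p-1}(e\cdot x)^2,\qquad c_q=\frac{|q|^{2-p}}{|\mathbb S^{d-1}|\sqrt{p-1}},\qquad E_t=\{|x|_e<t\}.$$
For a function $f$ of $t=|x|_e$, we have $L_ef=t^{1-d}(t^{d-1}f')'$. The Green function of $-|q|^{p-2}L_e$ on $E_2$ with pole at $0$ is $c_q\int_{|x|_e}^2t^{1-d}dt$.

**Lemma 2.** *Let $V$ be the solution in (F2) of $-\Delta_pV=j\delta_0$ on $E_{2K}$, with boundary data $q\cdot x$. As $K\to\infty$, uniformly for bounded $j$,*
$$V(x)-q\cdot x=(j+o(1))\,c_q\int_K^{2K}t^{1-d}dt\qquad\text{on }\partial E_K .$$

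*Proof.* The case $j=0$ is immediate. Otherwise, $V_\tau(x)=V(Kx)/K$ has source $\tau\delta_0$ on $E_2$, with $\tau=jK^{1-d}\to0$. By comparison, $W_\tau=(V_\tau-q\cdot x)/\tau\ge0$.

Test the equation with $\min(W_\tau,k)$, which is constant near $0$, and use
$$(|\zeta|^{p-2}\zeta-|q|^{p-2}q)\cdot(\zeta-q)\ge\tfrac12|q|^{p-2}|\zeta-q|^2.$$
This gives $\int|\nabla\min(W_\tau,k)|^2\le Ck$, so $|\{W_\tau>k\}|\le C/k$. Thus $V_\tau\to q\cdot x$ in measure. Since $V_\tau$ is bounded on one side, (F4) gives $C^1_{\rm loc}$ convergence in $E_2\setminus\{0\}$, with local Hölder bounds on the gradients.

Consequently, $W_\tau$ solves a linear divergence-form equation whose coefficients converge to those of $|q|^{p-2}L_e$, and its flux through $\partial E_1$ is one. Harnack's inequality and Schauder estimates give subsequential $C^1_{\rm loc}$ limits $W\ge0$ with $L_eW=0$ and unit flux. Outside $E_1$, comparison gives $W_\tau\le\max_{\partial E_1}W_\tau$. The energy bound then shows that $W$ is $H^1$ there, with zero trace on $\partial E_2$. By Bôcher's theorem, $W$ is the Green function. Scaling back proves the claim. ∎

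**Lemma 3.** *Let $N_0=8d$. The limit $c_*\in(0,\infty)$ exists, and there is $C_0$ such that the following hold.*

*(i) Let $D$ be a vertex set of sufficiently small diameter, and let $Z\subset D$ have at most $N_0$ elements. If $0\le v\le1$, $v=Tv$ on $D\setminus Z$, and $v\le\mu$ on the boundary of $D$, then*
$$v\le\mu+C_0\big(1+\operatorname{dist}(\cdot,Z)/\varepsilon\big)^{-a}\quad\text{on }D.$$

*(ii) Let $\varepsilon\ll t_n\ll1$, let $z_n$ be the only label in $B(z_n,t_n)$, and let $u_n\le\mu_n$ on the boundary of this ball. If $Y_{z_n}\to Y$, $\mu_n\to\lambda$, and $|x_n-z_n|/t_n\to\tau\in(0,1)$, then*
$$\limsup\,(t_n/\varepsilon)^a\big(u_n(x_n)-\mu_n\big)\le c_*(Y-\lambda)(\tau^{-a}-1).$$

*Proof.* Put $\sigma=\min(a,1)/2$ and $G_\pm(t)=t^{-a}\big(1\mp(\varepsilon/t)^\sigma\pm t^\sigma\big)$. For $K_0\varepsilon\le t\le1/K_0$, with $K_0$ large, these functions are positive, decreasing, and convex. The radial operator $\mathcal Df=(p-1)f''+(d-1)f'/t$ sends $t^{-k}$ to $(p-1)k(k-a)t^{-k-2}$. Hence
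$$\pm\mathcal DG_\pm\le-c\big((\varepsilon/t)^\sigma+t^\sigma\big)t^{-a-2}.$$
This margin dominates the errors in Lemma 1, which are $O(t+\sqrt\varepsilon+\varepsilon/t)\,t^{-a-2}$.

We have $L_\nu G_+\le\mathcal DG_+$ for every $|\nu|\le1$. Thus, as in [19], [20], sums of translates of $G_+$ are supersolutions of $v=Tv$ in this range. For $-G_-$, the vector $\nu$ is within $O(\varepsilon/t)$ of the radial unit vector. Thus, $G_-$ is a subsolution.

Part (i) is trivial within distance $(K_0+1)\varepsilon$ of $Z$. Elsewhere, compare $v$ with $\mu+C\varepsilon^a\sum_{z\in Z}G_+(|x-z|)$.

For (ii), place $z_n$ at the origin. Let $P_n$ equal one at $0$, vanish outside $B_{t_n}$, and solve $P_n=TP_n$ elsewhere. Comparison gives $u_n\le\mu_n+(Y_{z_n}-\mu_n)P_n$ in the ball. Define $P_{n,k}$ in the same way with radius $k\varepsilon$. By (i),
$$P_{n,k}\le P_n\le P_{n,k}+C_0k^{-a}.$$

The function $P_{n,k}$ lies between the value iterations started from $\mathbf 1_{\{0\}}$ and $\mathbf 1_{B_{k\varepsilon}}$. Their continuum analogues remain radially nonincreasing, because averaging over unit balls preserves this property. Their maxima and minima over unit balls are therefore attained by the inward and outward steps of our Markov chain. Both continuum iterations converge to the probability of hitting $0$ before leaving $B_k$.

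Let $P^{(i)}$ and $F^{(i)}$ be corresponding graph and continuum iterates. Induction on $i$ shows that, for every $\eta>0$ and all large $n$,
$$F^{(i)}(|x|/\varepsilon+\eta)-\eta\le P^{(i)}(x)\le F^{(i)}\big((|x|/\varepsilon-\eta)_+\big)+\eta .$$
In the inductive step, (G2) handles the extrema. The average is handled by (G3) and the $L^1$ continuity of shifts. Letting $n$, $i$, and $k$ tend to infinity in turn, we obtain
$$F(S+2)-o(1)\le P_n\le F(S-1)+o(1)\qquad\text{for }S\le|x|/\varepsilon\le S+1 .$$

Outside this shell, compare $P_n$ with multiples of $G_+-G_+(t_n+\varepsilon)$ and $G_--G_-(t_n)$. For all large $S,S'$, every limit point of $(t_n/\varepsilon)^aP_n(x_n)/(\tau^{-a}-1)$ lies in
$$\left[\frac{S^aF(S+2)}{1+S^{-\sigma}},\ \frac{(S'+1)^aF(S'-1)}{1-S'^{-\sigma}}\right].$$
The construction of $P_n$ applies at any vertex, so these intervals are nonempty. Since $F>0$, it follows that $c_*$ exists, is positive and finite, and is the only limit point. ∎

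We remove the upward spikes at the labels by setting
$$\tilde u_n=u_n-C_0\big(1+\operatorname{dist}(\cdot,\Gamma)/\varepsilon\big)^{-a}.$$
The next lemma shows that many low labels together create a deep well.

**Lemma 4.** *Fix $\delta>0$ and $N$, and let $\varepsilon\ll t_n\ll1$. Suppose that $\tilde u_n\le\mu_n\le1$ on $B(y_n,8t_n)$. Suppose also that this ball contains exactly $N$ labels, all in $B(y_n,t_n)$, at mutual distances at least $t_n/N$, with responses at most $\mu_n-\delta$. Then, for $n$ beyond a deterministic threshold,*
$$u_n\le\mu_n+\big(C-c\,\delta N^{1/(p-1)}\big)(\varepsilon/t_n)^a\quad\text{on }B(y_n,2t_n),$$
*where $c,C>0$ do not depend on $N$.*

*Proof.* On the boundary of $B(y_n,7t_n)$, we have $u_n\le\mu_n':=\mu_n+C(\varepsilon/t_n)^a$. The maximum principle extends this inside. Pass to a subsequence along which $\mu_n$, the responses, and the rescaled label positions converge. Denote the limiting positions by $\zeta_i$.

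Let $U\le0$ be the upper limit on $B_7$ of $(t_n/\varepsilon)^a(u_n(y_n+t_n\xi)-\mu_n')$. By Lemma 1, it is a $p$-subsolution away from the $\zeta_i$. By Lemma 3(ii), for small $\tau$, it is at most $-c_*\delta\tau^{-a}/2$ on the boundary of $E=\bigcup_i\bar B(\zeta_i,\tau)$.

The potential of $E$ in $B_6$ has energy $O(N\tau^{d-p})$. Hence its means over fixed disjoint balls around the $\zeta_i$ tend to zero as $\tau\to0$. The Sobolev–Poincaré inequality on each of these balls gives $\operatorname{cap}_p(E,B_6)\ge cN\tau^{d-p}$. By (F1) and (F3), $U\le-c\delta N^{1/(p-1)}$ on $\partial B_2$.

The discrete maximum principle carries the estimate inside, after adjusting $C$. The threshold is uniform because the argument applies to every sequence of admissible configurations. ∎

### B. Proof of convergence

We examine $u_n$ at several scales, extending all objects periodically. Put $A(t)=(\kappa_nt^p)^{1/(p-1)}$.

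**Definition 1.** A *frame* is a sequence $(y_n,R_n)\to(y,R)$ such that $R_n\le1$, $M:=mR_n^d\to\infty$, and $A_n:=A(R_n)\to A<\infty$. Given levels $\lambda_n\to\lambda_\infty$, set
$$v_n(x)=\frac{u_n(y_n+R_nx)-\lambda_n}{A_n}.$$
Define $\tilde v_n$ likewise from $\tilde u_n$, and let $\bar v$ be the upper limit of $\tilde v_n$. The *level at $x$* is $\lambda_\infty+A\bar v(x)$.

In frame coordinates, Lemma 1 holds with radius $\varepsilon'=\varepsilon/R_n$ and drift $R_nb$. We use the lengths
$$r=M^{-1/(d-1)},\qquad s=r^{1-1/(2d)},\qquad \ell=M^{-1/d}\log^2M .$$
Direct calculation gives
$$(\varepsilon'/r)^a=A_nr,\qquad Ms^d=\sqrt r,\qquad \varepsilon'\ll r\ll s\ll\ell\ll1.\tag{3}$$

A label is *crowded* if another label lies within distance $s$, and *isolated* otherwise. The pair $(y_n,R_n)$ is *regular* if the following hold in the frame ball $B_{\log M}$.

- **(R1)** Each ball of radius $\ell\log M$ contains at most $N_0$ crowded labels.
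- **(R2)** Each grid cube $Q$ of side $\ell/\log M$ contains at most $CM|Q|$ labels, and for all $\lambda\in[-C_0,1]$,
$$\sum_{z\in\Gamma\cap Q}\psi(Y_z-\lambda)\le M\int_QH(y_n+R_nx,\lambda)\,dx+\frac{M|Q|}{\sqrt{\log M}} .$$

We say *regular outside a ball $O$* if this holds after deleting $O$ from both the label set and the integral.

The labels and their responses are within total variation $\beta\to0$ of a marked Poisson process of intensity $m\rho$ [25]. We therefore estimate their probabilities in the Poisson model.

**Lemma 5.** *For large $M$, a given pair is regular with probability at least $1-1/M$. The same holds outside any given ball.*

*Proof.* Each cube has expected count of order $\log^dM$. Bernstein's inequality and a net in $\lambda$ bound its failure probability in (R2) by $e^{-c\log^2M}$.

If (R1) fails in a ball, select $N_0$ crowded labels and one close partner for each. This gives at most $2N_0$ labels, joined by a forest with at least $N_0/2$ edges of length at most $s$. By (3), the expected number of such configurations near that ball is at most $(\log M)^Cr^{2d}$. A union bound over $M(\log M)^C$ balls and cubes completes the proof. ∎

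The next lemma adds the fluxes of the labels when the test function has a nonzero gradient.

**Lemma 6.** *Let $\varphi$ touch $\bar v$ at $x_0$, with $q=\nabla\varphi(x_0)\neq0$, and let $\lambda$ be the level at $x_0$. Suppose that near $x_0$, for large $n$, (R1) and the count bound in (R2) hold, and every cube satisfies $\sum_{z\in\Gamma\cap Q}\psi(Y_z-\lambda)\le\Theta M|Q|$. Then*
$$-\Delta_p\varphi(x_0)-R|q|^{p-2}\,b(y+Rx_0)\cdot q\le\gamma\Theta .\tag{4}$$

*Proof.* By adding $|x-x_0|^4$, make the maximum strict on a small closed ball $B$ around $x_0$, near which $|\nabla\varphi|\ge|q|/2$. Pass to a subsequence that realizes $\bar v(x_0)$. Fix $\eta\in(0,1)$ and a large $K$. Below, $c$ and $C$ do not depend on $\eta$ or $K$.

*Step 1: Correctors.* For labels near $B$, put $q_z=\nabla\varphi(z)$ and $e_z=q_z/|q_z|$. Set
$$(j_z,g_z)=\begin{cases}\big(\gamma\psi(Y_z-\lambda)+\eta,\ 1\big),&z\text{ isolated},\\ \big(K^{d-2},\ K^{d-2}\big),&z\text{ crowded}.\end{cases}$$
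Let $\chi$ be smooth and nonincreasing, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Define $\Psi_n=\varphi+\sum_zw_z$, where
$$w_z(x)=\frac{c_{q_z}}M\int_{|x-z|_{e_z}}^\infty\Big(j_z-g_z\sqrt{r/t}\Big)\chi(t/\ell)\,t^{1-d}dt .$$
For $t=|x-z|_{e_z}\le2\ell$, differentiation gives
$$L_{e_z}w_z=-\frac{c_{q_z}g_z}{2}\sqrt{\frac rt}\,\frac{r^{d-1}}{t^d}+\frac{|q_z|^{2-p}j_z}{M}\,k_z(x)+o\Big(\frac1{M\ell^d}\Big).\tag{5}$$
Here $k_z(x)=-\chi'(t/\ell)\,t^{1-d}/(\ell\,|\mathbb S^{d-1}|\sqrt{p-1})$ is a smooth probability density of width $\ell$.

*Step 2: Contact points.* Call $\{|x-z|_{e_z}<Kr\}$ the *hole* of $z$. Let $x_n$ maximize $v_n-\Psi_n$ over the vertices of $B$ outside all holes.

At most $CM\ell^d\le(\log M)^C$ correctors are nonzero at any point. Hence $\Psi_n-\varphi\to0$ uniformly outside the holes. By (3), $v_n-\tilde v_n\to0$ there as well.

Group together holes that are within distance $\varepsilon'$ of each other. By (R1), each group has at most $N_0$ labels and diameter $O(r)$. By Lemma 3(i), $\tilde v_n$ on a group is at most the maximum of $v_n$ on its boundary. Removing the holes therefore leaves the upper limit unchanged. It follows that $x_n\to x_0$ and that the value of $u_n$ there tends to $\lambda$.

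*Step 3: Contact away from the holes.* Suppose that $x_n$ has no neighbor in a hole. Then $T\Psi_n(x_n)\ge\Psi_n(x_n)$. For labels with $t_z=|x_n-z|_{e_z}\le2\ell$, put $h_z=g_z(r/t_z)^{d-1}$ and
$$S_1=\sum h_z,\qquad S_2=\sum\frac{h_z}{t_z},\qquad S_3=\sum\sqrt{\frac r{t_z}}\,\frac{h_z}{t_z}.$$
On $B(x_n,\varepsilon')$, we have $|D^iw_z|\le Ch_zt_z^{1-i}$ for $i=1,2,3$. We claim that
$$S_1\le C/K+o(1),\qquad S_1S_2\le\big(CK^{-1/2}+o(1)\big)S_3 .\tag{6}$$

Let $t_1$ be the smallest $t_z$, with corresponding value $h_1$. If $t_1\ge\sqrt{rs}$, both $S_1$ and $S_1S_2/S_3$ are at most $(\log M)^C(r/t_1)^{3/2}\to0$.

Otherwise, labels farther than $s/2$ from $x_n$ contribute $o(h_1)$ to $S_1$ and $o(h_1/t_1)$ to $S_2$. The remaining labels are either a single label or at most $N_0$ crowded ones, which share the same $g_z$. Hence $S_1\le Ch_1$ and $S_2\le Ch_1/t_1$. Since $t_1\ge Kr$, we have $h_1\le r/t_1\le K^{-1/2}\sqrt{r/t_1}$. This proves (6).

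Apply Lemma 1 to $\Psi_n$. Its vector $\nu$ satisfies $|\nu-e_z|\le C(S_1+t_z)$ and $|\nu-e|\le CS_1+o(1)$, where $e=q/|q|$. Thus
$$\sum_z|L_\nu w_z-L_{e_z}w_z|\le C(S_1S_2+S_1).$$
The error terms in Lemma 1 are $o(1+S_3)$, because $\varepsilon'\ll r$.

Now sum (5). In the kernel terms, replacing $q_z$ by $q$ costs $o(1)$, and so does freezing the kernel on each cube. The crowded labels contribute $o(1)$ by (R1). The kernel terms therefore sum to at most $|q|^{2-p}(\gamma\Theta+C\eta)+o(1)$. We obtain
$$0\le L_e\varphi(x_0)+R\,b\cdot q+|q|^{2-p}(\gamma\Theta+C\eta)+\frac CK-\big(c-CK^{-1/2}\big)S_3+o(1).$$
Letting $n\to\infty$, $K\to\infty$, and $\eta\to0$ in turn gives (4). It remains to exclude contact next to a hole when $K$ is large.

*Step 4: Contact next to a hole.* Suppose that, along a subsequence, $x_n$ is within $\varepsilon'$ of the hole of $z_n$. Use the coordinates $\xi=(x-z_n)/r$. After passing to a further subsequence, $x_n$ tends to $\xi^*\in\partial E_K$, and the labels at bounded distance tend to points $\zeta_i$, with $\zeta_1=0$. There are at most $N_0$ of them. The other correctors have total gradient $o(1)$ on bounded sets. Up to additive constants, $\Psi_n/r$ tends to
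$$\Psi(\xi)=q\cdot\xi+\sum_iW_i(|\xi-\zeta_i|_e),\qquad W_i(t)=c_q\int_t^\infty(j_i-g_i\tau^{-1/2})\,\tau^{1-d}d\tau .$$

Let $U$ be the upper limit of $(v_n-v_n(x_n))/r+\Psi(\xi^*)$. Then $U(\xi^*)\ge\Psi(\xi^*)$, and $U\le\Psi$ outside the closed holes. By (3) and Lemma 3(i), $U\le C_0\max_i|\xi-\zeta_i|^{-a}+O(1)$ on bounded sets. By Lemma 1, $U$ is a $p$-subsolution away from the $\zeta_i$.

Suppose first that $z_n$ is crowded, so that all these labels are crowded. Away from its poles, the function $q\cdot\xi+2C_0\sum_i|\xi-\zeta_i|^{-a}$ is a supersolution for every $L_\nu$, and hence for $\Delta_p$. It dominates $U$ near the poles. Apply (F1) on $\bigcup_i(\zeta_i+E_{\Lambda K})$, with small balls around the poles removed. On the outer boundary, $U-q\cdot\xi\le C\Lambda^{2-d}$. Therefore
$$c\le\Psi(\xi^*)-q\cdot\xi^*\le C\Lambda^{2-d}+CK^{-a},$$
which is false for large $\Lambda$ and $K$.

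Suppose instead that $z_n$ is isolated, with $Y_{z_n}\to Y$. Lemma 3(ii) and (3) give $U\le c_*(Y-\lambda)|\xi|^{-a}+O(1)$ near $0$. Let $V$ be as in Lemma 2, with source strength $j_1-\eta/2>\gamma\psi(Y-\lambda)$. By (F2), $U-V\to-\infty$ at $0$. Hence (F1) gives $U\le V+W_1(2K)$ on $E_{2K}\setminus\{0\}$.

Evaluate this at $\xi^*$ and divide by $c_q\int_K^{2K}t^{1-d}dt$. Lemma 2 yields
$$j_1-K^{-1/2}\le j_1-\eta/2+o_{K\to\infty}(1),$$
which is false for large $K$. ∎

Tests with nonzero gradient cannot distinguish one constant function from another. We treat zero gradients by finding a rare group of low labels and following its influence across scales.

**Lemma 7.** *Fix a deterministic frame. Every subsequence has a further subsequence along which the following holds almost surely, for all choices of levels and all later subsequences. If $\varphi$ touches $\bar v$ at $x_0$ and $\lambda$ is the level there, then (4) holds with $\Theta=H(y+Rx_0,\lambda)$, even if $q=0$.*

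*Proof.* *Step 1: Anchors.* Let $x'\in\mathbb Q^d$ and rationals $\lambda_0\le1$, $\delta>0$ satisfy $H(y+Rx',\lambda_0)<-\delta$. Near $y+Rx'$, a response is then below $\lambda_0$ with probability at least $c\delta$. For large $L$, put $t_0=Lm^{-1/d}$, so that $A(t_0)=L^{d/(p-1)}(\varepsilon/t_0)^a$.

Call $y'$ *seeded* if $O=B(y',t_0/4)$ contains exactly $N$ labels, with responses below $\lambda_0$, placed as in Lemma 4 with $t_n=t_0/32$. By that lemma, we can choose $N=N(L,\delta)$ so that, for large $n$, every seeded point and every $\mu\in[\lambda_0+\delta,1]$ satisfy
$$\tilde u_n\le\mu\text{ on }O\quad\Longrightarrow\quad u_n\le\mu-LA(t_0)\text{ on }B(y',t_0/16).\tag{7}$$

Call a seeded point an *anchor* if every pair $(y',2^it_0)$ with $i\ge0$ and $2^it_0\le1$ is regular outside $O$. This regularity is independent of being seeded. By Lemma 5, it fails with probability at most $2L^{-d}$.

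For fixed $L$, the probability of being seeded is bounded below. Choose disjoint balls $O$, within distance $O_L(t_0)$ of $y_n+R_nx'$, whose seeding probabilities sum to a number in $[L,L+1]$. One of their centers is an anchor, except with probability at most $e^{-L}+2(L+1)L^{-d}$.

Since $m^{-1/d}=o(R_n)$, we may let $L\to\infty$ so slowly that (7) persists and these balls stay within $o(R_n)$ of $y_n+R_nx'$. There are countably many triples $(x',\lambda_0,\delta)$. By the Borel–Cantelli lemma, along a suitable subsequence, almost surely each triple eventually has an anchor and the given frame is eventually regular. Lemma 6 now settles the case $q\ne0$.

*Step 2: Descent through the scales.* Suppose that $q=0$ and $H(y+Rx_0,\lambda)<0$. Choose rationals with $\lambda_0+2\delta<\lambda$ and $H(\cdot,\lambda_0)<-\delta$ near $y+Rx_0$. Pass to a subsequence that realizes $\bar v(x_0)$. Fix a small $\omega>0$, then a small $\tau>0$, and take anchors $y_n'$ for some $x'$ within $\tau/4$ of $x_0$. Define
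$$\mathcal M(t)=\max_{\bar B(y'_n,t)}\tilde u_n,\qquad \mathcal G(t)=\frac{\mathcal M(2t)-\mathcal M(t)}{A(t)} .$$

Consider the scales $2^it_0$, and let $t^*\in[\tau R_n,2\tau R_n]$ be one of them. Since $q=0$ and $p>2$,
$$\mathcal G(t^*)\le C\tau^{2-p/(p-1)}+o(1)<\omega .$$
Let $t\ge t_0$ be the smallest scale such that $\mathcal G<\omega$ at all scales from $t$ to $t^*$. Summing the increments gives
$$\mathcal M(t)-\omega A(t)\ge\lambda-C\tau^{p/(p-1)}-o(1)\ge\lambda_0+\delta.\tag{8}$$
Along a subsequence, either $t>t_0$ or $t=t_0$. We exclude both cases.

If $t>t_0$, then $\mathcal G(t/2)\ge\omega$. Use the frame $(y_n',t/2)$ with levels $\mathcal M(t)$. Its upper limit is at most $-\omega$ on $B_1$, nonnegative somewhere on $\bar B_2$, and at most $4\omega$ on $B_4$. Therefore, $\omega((|x|/2)^4-1)$ touches it at a point with $1/2<|x|<3$, where it is at least $-\omega$. By (8), the level there is at least $\lambda_0$. Lemma 6 applies with $\Theta=-\delta/2$ and gives $\gamma\delta/2\le C\omega^{p-1}$. This is false for small $\omega$.

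If $t=t_0$, use the frame $(y_n',t_0)$ with levels $\mathcal M(t_0)$. Its radius and amplitude tend to zero. Its upper limit is at most $\omega$ on $B_2$ and nonnegative somewhere on $\bar B_1$. By (7) and (8), it equals $-\infty$ on $B_{1/16}$. For large $D$, the function
$$\varphi_1(x)=2\omega-D\big(|x|^{-2a}-(3/2)^{-2a}\big)$$
therefore touches it at a point with $1/20<|x|<3/2$. The level there is at least $\lambda_0$, and the $N$ seeded labels lie in $B_{1/32}$. Regularity outside $O$ thus permits every $\Theta>0$ in Lemma 6. This contradicts $\Delta_p\varphi_1<0$. ∎

We can now solve Problem 1.

**Theorem 1.** *Under Assumptions 1–3, for every $\kappa\in[0,\infty]$, the estimator (1) converges to the function $u^\kappa$ in (2):*
$$\frac1n\sum_{i=1}^n\big|u_n(X_i)-u^\kappa(X_i)\big|\longrightarrow0\quad\text{in probability.}$$

*Proof.* Since $m\varepsilon^d\to0$ and $\beta\to0$, the average of $u_n-\tilde u_n$ tends to zero in probability. By the symmetry $Y\mapsto1-Y$, it suffices to show that the average of $(\tilde u_n-u^\kappa)_+$ does too. We work along the subsequences of Lemma 7.

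*Case $\kappa=\infty$.* Fix $x\in\mathbb T^d$, and use the frame $(x,\kappa_n^{-1/p})$ with zero levels. Here $A_n=1$ and $M=(m\varepsilon^d)^{-(d-p)/p}\to\infty$. The function $\bar v$ is bounded. At a maximum point $\xi_\eta$ of $\bar v-\eta\sqrt{1+|\xi|^2}$, Lemma 7 gives $H(x,\bar v(\xi_\eta))\ge-C\eta^{p-1}$. Letting $\eta\to0$ yields $\sup\bar v\le u^\infty(x)$. Hence
$$\Big(\max_{B(x,R_n)}\tilde u_n-u^\infty(x)\Big)_+\to0\quad\text{in probability.}$$
By bounded convergence, its integral over $x$ also tends to zero in probability. By (G3), each ball $B(x,R_n)$ contains at most $CnR_n^d$ vertices. Continuity of $u^\infty$ then gives the claim.

*Case $0<\kappa<\infty$.* Use the frame $(0,1)$ with zero levels. By Lemma 7, $\bar u=A\bar v$ is a viscosity subsolution of
$$\mathcal Pv:=-\rho^{-2}\operatorname{div}\big(\rho^2|\nabla v|^{p-2}\nabla v\big)=\gamma\kappa H(x,v).$$
This is the Euler–Lagrange equation of $u^\kappa$. That function takes values in $[0,1]$ by truncation and is $C^{1,\alpha}$ by (F4). Weak comparison with test functions shows that it is a viscosity solution.

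Maximize $\bar u(x)-u^\kappa(x')-|x-x'|^2/(2\eta)$. The common gradient $(x-x')/\eta$ is bounded because $u^\kappa$ is Lipschitz, so the two drift terms differ by $o(1)$ as $\eta\to0$. The theorem on sums [26, Theorem 3.2] orders the second-order terms. In the limit, $H(\hat x,\bar u(\hat x))\ge H(\hat x,u^\kappa(\hat x))$ at a maximum point $\hat x$ of $\bar u-u^\kappa$. Thus $\bar u\le u^\kappa$.

*Case $\kappa=0$.* Use the frame $(0,1)$ with $\lambda_n=\max\tilde u_n$, and pass to a subsequence with $\lambda_n\to\lambda$. Then $\max\bar v=0$, and $\mathcal P\bar v\le\gamma H(x,\lambda)$ in the viscosity sense.

If $\lambda>u^0$, then $\int\rho^2H(x,\lambda)\,dx<0$. Choose $\delta>0$ with $\int\rho^2(\gamma H(x,\lambda)+\delta)\,dx=0$. Minimization gives a weak solution of $\mathcal Pv=\gamma H(x,\lambda)+\delta$ on the torus, and it is $C^{1,\alpha}$ by (F4). The preceding doubling argument gives $\delta\le0$, a contradiction. Hence $\lambda\le u^0$. ∎

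## IV. Examples

### A. Regression

If the conditional law of $Y$ is symmetric about its mean, then $u^\infty=\mathbb E[Y\mid X=\cdot\,]$. The estimator is then consistent for $\varepsilon^{p-d}\ll m\ll\varepsilon^{-d}$, although it interpolates the noise.

Asymmetric noise can leave a bias. For $Y\in\{0,1\}$ and $\pi(x)=\mathbb P(Y=1\mid X=x)\in(0,1)$, solving $H=0$ gives
$$\log\frac{u^\infty}{1-u^\infty}=\frac1{p-1}\log\frac{\pi}{1-\pi}.\tag{9}$$
Thus, the scores are underconfident. Multiplying their logits by $p-1$ calibrates them in the limit.

### B. Binary classification

For binary responses, measure the excess risk on the unlabeled vertices by
$$\mathcal E_n=\frac1n\sum_{x\in\mathcal X\setminus\Gamma}|2\pi(x)-1|\;\mathbf 1\Big\{\big(u_n(x)-\tfrac12\big)\big(\pi(x)-\tfrac12\big)\le0\Big\}.$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $m\to\infty$, $\beta\to0$, $0<\pi<1$, and $\pi\not\equiv\frac12$.*

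1. *If $m\varepsilon^{d-p}\to\kappa<\infty$, then $\mathbb E\mathcal E_n\not\to0$ for some $\pi$.*
2. *If $\varepsilon^{p-d}\ll m\ll\varepsilon^{-d}$, then $\mathbb E\mathcal E_n\to0$ for every $\pi$.*
3. *If $m\asymp\varepsilon^{-d}$, then $\mathbb E\mathcal E_n\not\to0$ for every $\pi$.*
4. *If $m\gg\varepsilon^{-d}\log n$, then $\mathbb E\mathcal E_n\to0$ for every $\pi$.*

*Proof.* 1) Let $\pi=1/4$ outside a small ball and $\pi=3/4$ at its center. As the ball shrinks, $u^\kappa$ tends uniformly to $(1+3^{1/(p-1)})^{-1}<1/2$. For $\kappa>0$, this follows from (F4) and uniqueness. For a sufficiently small fixed ball, Theorem 1 shows that the set $\{\pi>1/2\}$ is misclassified.

2) This follows from Theorem 1 and (9).

3) By symmetry, consider a vertex $x$ with $\pi(x)>1/2$, and fix $k$ with $(1-\theta/2)^k<1/2$. With probability bounded below, every label within $(k+1)\varepsilon$ of $x$ has response zero, and every point within $k\varepsilon$ has a label within distance $\varepsilon$. On this event,
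$$\max_{\bar B(x,i\varepsilon)}u_n\le(1-\theta/2)\max_{\bar B(x,(i+1)\varepsilon)}u_n\qquad(0\le i<k).$$
Hence $u_n(x)<1/2$.

4) With probability tending to one, every neighborhood contains both responses, so its maximum and minimum sum to one. At an unlabeled vertex, $u_n-\frac12$ then equals $1-\theta$ times its neighborhood average. By Bernstein's inequality, the labels contribute $\beta(\pi(x)-\frac12+o(1))$ to that average, uniformly in $x$. The unlabeled neighbors have total weight $1-o(1)$. Summing the Neumann series gives
$$u_n(x)-\tfrac12=\beta\,\frac{1-\theta}{\theta}\Big(\pi(x)-\tfrac12+o(1)\Big)$$
uniformly over unlabeled vertices. ∎

## V. Concluding Remarks

We identified the limit of game-theoretic $p$-Laplacian learning under label noise for $2<p<d$ and $1\ll m\ll\varepsilon^{-d}$. In that limit, the hard constraints act as an $L^p$ loss with weight $\gamma m\varepsilon^{d-p}$. This explains both the Bayes consistency of the interpolating classifier and the bias of its scores.

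The results give no convergence rates, and they are restricted to the torus and to graphs satisfying Assumption 2. Quantitative bounds, sparser graphs, domains with boundary, and the endpoint $p=d$ are not treated here.
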